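# Consistency of the bootstrap variance estimator for quantile regression with $o(n/\log^2 n)$ continuous regressors

Claude

*Autonomous unpublished manuscript*

**Summary:** We study the pairs bootstrap for the unsmoothed quantile regression estimator when the number $d$ of regressors satisfies $d(\log n)^2/n\to0$. The regressors are sub-Gaussian and, apart from a fixed number of them, contain independent continuous components. Near the origin, the conditional error density is Lipschitz and bounded away from zero and infinity. The parameter set has at most polynomial diameter. Heteroskedasticity and misspecification are allowed. We prove that every linear contrast of the estimator is asymptotically linear and normal about its mean, and that the bootstrap consistently estimates its variance. Under a symmetry condition the mean can be replaced by the true value. The proof rests on an exact identity that represents a randomly perturbed non-smooth M-estimator as the solution of a smooth estimating equation.

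*AMS subject classification:* 62F40, 62E20, 62J05

*Key words and phrases:* Bootstrap, increasing dimension, moment convergence, quantile regression

## 1 Introduction

Standard errors for the quantile regression estimator of Koenker and Bassett (1978) are often computed by the bootstrap, which requires no estimate of the conditional density. For a fixed number $d$ of regressors, Hahn (1995) showed that the bootstrap distribution is consistent. Kato (2011) added a uniform integrability theorem and deduced the consistency of the bootstrap variance estimator, answering a question of Gonçalves and White (2005). Cheng (2015) and Hagemann (2017) obtained related results for semiparametric models and clustered data. Hahn and Liao (2021) showed that distributional consistency alone leads to possibly conservative standard errors. In all these papers the parameter of interest has fixed dimension.

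This paper asks how many regressors the bootstrap variance estimator can tolerate. The usual approach to increasing dimension is a Bahadur representation, whose remainder is of order $(d/n)^{3/4}$ up to logarithms. Accordingly, the normal and bootstrap approximations of Welsh (1989), He and Shao (2000), Belloni et al. (2019) and Pan and Zhou (2021) need $d^3/n\to0$ or more. He et al. (2023) reach about $d^{8/3}/n\to0$ by smoothing the check function.

Much larger dimensions have been treated by leave-one-out methods (El Karoui et al., 2013; El Karoui, 2018). The closest result of this kind is due to Lei et al. (2018), who prove normality of each coordinate about its mean when $d$ is proportional to $n$. They assume a smooth, strongly convex loss and errors independent of the regressors. Such arguments invert the Hessian of the objective function, and the Hessian of the quantile regression objective vanishes almost everywhere.

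We show that $d(\log n)^2/n\to0$ suffices for the ordinary quantile regression estimator and Efron's bootstrap. The main restrictions are that the regressors are sub-Gaussian, that all but a fixed number of them contain independent continuous components, and that the conditional error density is regular near zero. Up to the logarithmic factor, this covers the whole range $d=o(n)$. When $d/n$ has a positive limit, the classical variance formula no longer applies (El Karoui et al., 2013), and El Karoui and Purdom (2018) document the failure of the pairs bootstrap.

In this range we cannot start from distributional consistency, as Kato does. Quantile regression can have a bias of order $d/n$ (see Bai et al., 2021, for proportional dimensions), which exceeds the standard error when $d^2\gg n$. We therefore bound the *covariance matrix* of the Bahadur remainder and place no restriction on its mean.

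The main tool is an identity for convex M-estimators. Apply to each fitted score the probability integral transform that would be correct if the fitted value were non-random. Provided that the scores have continuous distributions, the transformed scores are exactly independent and uniform. It follows that the estimator solves an estimating equation made of quantile functions, which may be smooth even when the original scores jump. The scores of quantile regression are discrete, but the noise needed to make them continuous can be extracted from the regressors.

Section 2 contains the identity, the main theorem and their proofs. Section 3 applies the theorem to variance estimation, confidence intervals and discrete designs.

## 2 Main result

Let $(Y_1,Z_1),\dots,(Y_n,Z_n)$ be independent copies of $(Y,Z)\in\mathbb R\times\mathbb R^d$. The dimension and the distribution may depend on $n$. Fix $\tau\in(0,1)$ and put $\rho_\tau(t):=(\tau-1\{t\le0\})t$. Suppose that $\beta_0$ satisfies
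$$E[\psi Z]=0,\qquad\text{where }\psi:=1\{\varepsilon\le0\}-\tau,\quad \varepsilon:=Y-Z'\beta_0 .$$
The conditional quantile of $Y$ need not be linear.

Let $(W_{n1},\dots,W_{nn})$ be multinomial with $n$ trials and equal probabilities, independent of the data. Let $\hat\beta_n$ and $\hat\beta_n^*$ be any measurable minimizers over a set $\mathcal B$ of
$$\sum_{i=1}^n\rho_\tau(Y_i-Z_i'\beta)\qquad\text{and}\qquad\sum_{i=1}^nW_{ni}\,\rho_\tau(Y_i-Z_i'\beta),$$
respectively. We write $\|\cdot\|$ for the Euclidean and operator norms. A subscript $W$ indicates a moment conditional on the data. All other moments are taken over both the data and the weights.

We begin with the identity, which holds for general convex losses.

**Lemma 2.1** *Let $g,z_1,\dots,z_m\in\mathbb R^d$ and $w_1,\dots,w_m>0$ be non-random, and let $\ell_1,\dots,\ell_m$ be independent random convex functions on $\mathbb R$. Suppose that, for each $t$, $\ell_i$ is almost surely differentiable at $t$. Suppose also that $G_i(t,y):=P(\ell_i'(t)\le y)$ is jointly continuous and strictly increasing in $y$, and let $q_i(t,\cdot)$ be the inverse of $G_i(t,\cdot)$.*

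*Let $\hat b$ be a measurable minimizer of $g'b+\sum_iw_i\ell_i(z_i'b)$, with measurable subgradients $\hat y_i\in\partial\ell_i(z_i'\hat b)$ such that $g+\sum_iw_i\hat y_iz_i=0$. Put $U_i:=G_i(z_i'\hat b,\hat y_i)$. Then:*

*(a) each $U_i$ is independent of $(\ell_j)_{j\ne i}$;*

*(b) $U_1,\dots,U_m$ are independent and uniform on $(0,1)$;*

*(c) $\hat b$ solves $g+\sum_iw_i\,q_i(z_i'b,U_i)\,z_i=0$.*

**Proof:** Part (c) holds because $q_i(z_i'\hat b,U_i)=\hat y_i$.

Part (a): Condition on $(\ell_j)_{j\ne i}$. Let $\Gamma$ be the set of points $(z_i'b,y_i)$ arising from all solutions $(b,y)$ of
$$g+\sum_jw_jy_jz_j=0,\qquad y_j\in\partial\ell_j(z_j'b)\quad(j\ne i).\tag{2.1}$$
This set does not depend on $\ell_i$, and it contains $(\hat t,\hat y_i)$, where $\hat t:=z_i'\hat b$. For two solutions of (2.1), monotonicity of subdifferentials gives
$$w_i(y_i-\tilde y_i)\,z_i'(b-\tilde b)=-\sum_{j\ne i}w_j(y_j-\tilde y_j)\,z_j'(b-\tilde b)\le0.$$
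Hence, for $(t,y)\in\Gamma$, the sum $y+t$ is a 1-Lipschitz function of $\lambda:=y-t$. Extend it to a 1-Lipschitz function on $\mathbb R$. This embeds $\Gamma$ in a continuous curve $(t(\lambda),y(\lambda))$ on which $t$ is non-increasing and $y$ is non-decreasing. With $\Lambda:=\hat y_i-\hat t$, we have $(\hat t,\hat y_i)=(t(\Lambda),y(\Lambda))$.

Fix $\lambda$. Almost surely, $\ell_i'(t(\lambda))$ exists and differs from $y(\lambda)$. If $\Lambda\le\lambda$, then $t(\lambda)\le\hat t$, and so $\ell_i'(t(\lambda))\le\hat y_i\le y(\lambda)$. If $\Lambda>\lambda$, these inequalities are reversed. Therefore
$$P(\Lambda\le\lambda)=G_i(t(\lambda),y(\lambda)).$$
This distribution function is continuous, and $U_i$ is its value at $\Lambda$. Thus $U_i$ is conditionally uniform, which proves (a).

Part (b): Suppose that $U_1,\dots,U_{i-1},\ell_i,\dots,\ell_m$ are independent, as is the case for $i=1$. Condition on all of them except $\ell_i$. For $j<i$, replace the inclusion in (2.1) by the equation $y_j=q_j(z_j'b,U_j)$. The pair $(\hat b,\hat y)$ solves the new system, and $q_j(\cdot,U_j)$ is non-decreasing. The argument for (a) therefore shows again that $U_i$ is conditionally uniform. Hence $U_1,\dots,U_i,\ell_{i+1},\dots,\ell_m$ are independent, and (b) follows by induction. $\square$

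The replacement of one summand at a time is in the style of Lindeberg's method. The lemma is also related to the exact density formulas of Koenker and Bassett (1978) and Skovgaard (1990), although the proof does not use them.

We impose the following conditions. The constants $c_0\in(0,1]$, $C_0\ge1$ and $d_0\ge0$ do not depend on $n$.

**(C1)** $E[ZZ']\succeq c_0I$, and $E[\exp\{(u'Z)^2/C_0\}]\le2$ for every unit vector $u$.

**(C2)** For every $z$, the conditional distribution of $\varepsilon$ given $Z=z$ has a density $f(\cdot|z)$ on $[-c_0,c_0]$. On this interval the density is $C_0$-Lipschitz and takes values in $[c_0,C_0]$.

**(C3)** $Z=V+\eta$, where $V,\eta_1,\dots,\eta_d$ are independent. For $k>d_0$, the distribution of $\eta_k$ dominates $c_0$ times Lebesgue measure on $[-c_0,c_0]$.

**(C4)** $\mathcal B$ is compact, contains the ball of radius $c_0$ about $\beta_0$, and has diameter at most $n^{C_0}$.

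Put $A:=E[f(0|Z)ZZ']$, $B:=E[\psi^2ZZ']$ and $C:=A^{-1}BA^{-1}$. Under (C1) and (C2), the eigenvalues of these matrices are bounded away from zero and infinity. Define the Bahadur remainders
$$R_n:=\sqrt n(\hat\beta_n-\beta_0)+\frac1{\sqrt n}\sum_{i=1}^n\psi_iA^{-1}Z_i,\qquad R_n^*:=\sqrt n(\hat\beta_n^*-\beta_0)+\frac1{\sqrt n}\sum_{i=1}^nW_{ni}\psi_iA^{-1}Z_i.$$

**Theorem 2.2** *Suppose that (C1)–(C4) hold and $d(\log n)^2/n\to0$. Then $\|\mathrm{Cov}(R_n)\|\to0$ and $\|\mathrm{Cov}(R_n^*)\|\to0$.*

**Remark 2.3** Condition (C3) does not restrict the first $d_0$ regressors, so they may include an intercept and dummy variables. Nor does it restrict $V$. Subject to (C1), it covers Gaussian regressors with a well-conditioned covariance matrix, independent regressors with densities bounded below near zero, and factor models whose idiosyncratic terms are of this kind. Condition (C2) allows, for example, $\varepsilon=\sigma(Z)\varepsilon^\circ$, where $\varepsilon^\circ$ is independent of $Z$ with a positive Lipschitz density and $\sigma$ is any measurable function bounded away from zero and infinity.

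The theorem says that, up to a non-random shift, each contrast of $\hat\beta_n^*$ is close in mean square to its linear term. This controls the conditional variance directly, so no separate uniform integrability argument is needed.

We deduce the theorem from a bound for a perturbed estimator. Let $W$ denote either $(1,\dots,1)$ or the multinomial vector, and put
$$\mathbb M(b):=\sum_{i=1}^nW_i\,\rho_\tau(\varepsilon_i-Z_i'b),\qquad \bar d:=d+\log n,\qquad\delta_n:=\sqrt{\bar d/n}\,\log n .$$

**Proposition 2.4** *Assume (C1)–(C4) and $\delta_n\to0$, but allow $d_0\le d$ to depend on $n$. Let $\Pi$ be an orthogonal projection whose range contains the first $d_0$ coordinate vectors. Fix $\alpha\in(0,1]$, and let $x\sim N(0,\alpha^2n\Pi)$ be independent of the data and $W$. Let $\hat b_x$ be a measurable minimizer of $\mathbb M(b)+x'b$ over $\mathcal B-\beta_0$, and put*
$$r_x:=\hat b_x+n^{-1}A^{-1}\Big(\sum_iW_i\psi_iZ_i+x\Big).$$
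*Then $n\|\mathrm{Cov}(r_x)\|\le K_\alpha\delta_n$ for all large $n$, uniformly in $\Pi$. The constant $K_\alpha$ depends only on $\tau,c_0,C_0,\alpha$.*

**Proof of Theorem 2.2:** Fix a unit vector $u$. Let $\Pi$ project onto the span of $u$ and the first $d_0$ coordinate vectors. Let $\hat b$ be $\hat\beta_n-\beta_0$ or $\hat\beta_n^*-\beta_0$, and let $r$ be the corresponding remainder divided by $\sqrt n$. Since
$$\mathbb M(\hat b_x)+x'\hat b_x\le\mathbb M(\hat b)+x'\hat b\le\mathbb M(\hat b_x)+x'\hat b,$$
we have $x'\hat b_x\le x'\hat b$. With $\nu:=E[r_x]$, this gives
$$-x'(r-\nu)\le\|x\|\,\|\Pi(r_x-\nu)\|+n^{-1}\|A^{-1}\|\,\|x\|^2 .$$
Take positive parts and integrate over $x$ alone. As $r$ does not depend on $x$,
$$\alpha\sqrt{\frac n{2\pi}}\,\|\Pi(r-\nu)\|\le\alpha\sqrt{n(d_0+1)}\,\big(E_x\|\Pi(r_x-\nu)\|^2\big)^{1/2}+\alpha^2(d_0+1)\|A^{-1}\|.$$
Square and take expectations. Proposition 2.4 yields
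$$n\,E[\{u'(r-\nu)\}^2]\le\text{const.}\times(K_\alpha\delta_n+\alpha^2),\tag{2.2}$$
where the constant does not depend on $u$, $n$ or $\alpha$. Take the supremum over $u$, let $n\to\infty$, and then let $\alpha\to0$. $\square$

**Proof of Proposition 2.4:** The constants $c>0$ and those implicit in $\lesssim$ depend only on $\tau,c_0,C_0,\alpha$, and $n$ is large. Fix a unit vector $u$ and put $v:=A^{-1}u$.

Fix an integer $L\ge4C_0+8$. We write "w.h.p." for "outside an event of probability $O(n^{-L-1})$". Every variable whose second moment we estimate has fourth moment $O(n^{4C_0})$. An event of probability $O(n^{-L})$ thus contributes only $O(n^{-4})$ to that second moment, and we discard such events without comment.

Call $w\in\{0,1,2,\dots\}^n$ *admissible* if
$$n-\log n\le\sum_iw_i\le n,\qquad\max_iw_i\le\log n,\qquad\sum_iw_i^4\le16n,\qquad\#\{i:w_i=1\}\ge n/4.$$
Call it *regular* if, in addition, $\sum_iw_i=n$ and $\#\{i:w_i=1\}\ge n/3$. Lowering one coordinate of a regular vector leaves it admissible. Until Step 7, we replace $W$ by a non-random admissible $w$.

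We shall use the following consequence of Bernstein's inequality and a net of the unit sphere (Vershynin, 2018, Sections 2.8 and 4.4). Let $M_i$ be independent random vectors in $\mathbb R^d$, or symmetric $d\times d$ matrices, whose linear or quadratic forms in unit vectors are uniformly sub-exponential. Then, for $j=1,2$, w.h.p.
$$\Big\|\sum_iw_i^j(M_i-EM_i)\Big\|\lesssim\sqrt{n\bar d}+\bar d(\log n)^j.\tag{2.3}$$
The right side is $O(\sqrt{n\bar d})$ for $j=1$ and $o(n)$ for $j=2$.

*Step 1: Separating a linear term.* Put $a:=c_0/4$ and $\kappa:=c_0a$. By (C2), we may generate the observations as follows. Independently of $Z_i$, assign $i$ to a set $\mathcal F$ with probability $\kappa$, and otherwise to a set $\mathcal N$. For $i\in\mathcal F$, draw $\varepsilon_i$ uniformly on $[3a,4a]$, independently of $Z_i$. For $i\in\mathcal N$, draw $\varepsilon_i$ from the remaining part of its conditional distribution. The distribution function $F_i$ of that part satisfies
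$$F_i(t)=\frac{P(\varepsilon\le t\mid Z=Z_i)}{1-\kappa}\in[\kappa,1-\kappa]\qquad(|t|\le2a).$$

Choose a function $\chi$ with bounded second derivative such that $0\le\chi'\le1$, $|\chi|\le2a$, and $\chi(t)=t$ for $|t|\le a$. Define
$$h_i(t):=1\{\varepsilon_i\le\chi(t)\}-\tau+t-\chi(t),$$
$$\mathbb L(b):=\sum_{i\in\mathcal N}w_i\int_0^{Z_i'b}h_i(t)\,dt+\Big(x-\tau\sum_{i\in\mathcal F}w_iZ_i\Big)'b.$$
The function $\mathbb L$ is convex. It equals $\mathbb M(b)-\mathbb M(0)+x'b$ on the open set
$$\{b:|Z_i'b|<a\text{ whenever }w_i>0\}.\tag{2.4}$$

*Step 2: Extracting Gaussian noise.* There is a variable $\omega$ with a bounded density supported in $[-c_0,c_0]$ whose first $2L+6$ moments are those of $N(0,\sigma^2)$, for some $\sigma>0$. To construct it, truncate the standard normal density to a long interval, restore its moments of orders $0,\dots,2L+6$ by adding a polynomial on $[-1,1]$, and rescale. When the interval is long, the polynomial is uniformly small, so the result is a density.

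All Edgeworth corrections for $\omega$ up to this order vanish. By the Edgeworth expansion in total variation (Bhattacharya and Ranga Rao, 1976, Theorem 19.5), a sum of $m$ independent copies of $\omega$ is within total variation distance $O(m^{-L-2})$ of $N(0,m\sigma^2)$.

By (C3), the law of $\eta_k$ dominates a fixed positive multiple of the law of $\omega$ for $k>d_0$. We may therefore write
$$Z_i=Z_i^0+D_i\omega_i.$$
Here $\omega_i$ consists of $d$ independent copies of $\omega$ and is independent of $(Z_i^0,D_i)$. The matrix $D_i$ is diagonal. Its first $d_0$ diagonal entries vanish, and the others are independent Bernoulli variables with a fixed positive mean. The vectors $D_i\omega_i$, and hence $Z_i^0$, are uniformly sub-Gaussian, and $EZ_i^0=EZ$.

Let $J:=\{i\in\mathcal F:w_i=1\}$. Steps 2–5 remain valid if one prescribed index is withheld from $J$, a fact used in Step 6. Put $\bar Z_i:=Z_i^0$ for $i\in J$, and $\bar Z_i:=Z_i$ otherwise. Let $\mathcal G_i$ record the set to which $i$ is assigned, the vector $\bar Z_i$, and, if $i\in J$, the matrix $D_i$. Put $\mathcal G:=(\mathcal G_i)_{i\le n}$.

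Let $\Omega_0$ be the event that the last $d-d_0$ diagonal entries of $\sum_{i\in J}D_i$ are at least $cn$ and
$$cnI\preceq\sum_{i\in\mathcal N}w_iZ_iZ_i'\preceq\sum_{i\in\mathcal N}w_i^2Z_iZ_i'\preceq c^{-1}nI.\tag{2.5}$$
For small $c$, this event holds w.h.p. by Hoeffding's inequality and (2.3).

Condition on all variables other than $(\omega_i)_{i\in J}$, and apply the total variation bound to each coordinate. We obtain vectors $\tilde\omega_i$ that are conditionally independent $N(0,\sigma^2I)$ and satisfy $\sum_{i\in J}D_i\tilde\omega_i=\sum_{i\in J}D_i\omega_i$ w.h.p. Consequently $\mathbb L=\tilde{\mathbb L}$ w.h.p., where
$$\tilde{\mathbb L}(b):=\sum_{i\in\mathcal N}w_i\int_0^{Z_i'b}h_i(t)\,dt-\tau\sum_{i\in\mathcal F}w_i\bar Z_i'b+g'b,\qquad g:=x-\tau\sum_{i\in J}D_i\tilde\omega_i .$$
Given $\mathcal G$, the vector $g$ is independent of the errors and has law $N(0,\Sigma)$, with $\Sigma:=\alpha^2n\Pi+\tau^2\sigma^2\sum_{i\in J}D_i$.

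On $\Omega_0$, all eigenvalues of $\Sigma$ are of exact order $n$, and $\tilde{\mathbb L}$ grows quadratically. Its minimizer $\tilde b$ is then almost surely unique, because $g$ has a density and a finite convex conjugate is differentiable almost everywhere. By (2.5), we can choose a constant $s>0$ such that, on $\Omega_0$,
$$\Sigma^\circ:=\Sigma-s^2\sum_{i\in\mathcal N}w_i^2Z_iZ_i'\succeq0.$$
After enlarging the probability space, we may write on $\Omega_0$
$$g=s\sum_{i\in\mathcal N}w_i\xi_iZ_i+\gamma.$$
Given $\mathcal G$, the variables $\xi_i\sim N(0,1)$, the vector $\gamma\sim N(0,\Sigma^\circ)$ and the errors are all independent. Off $\Omega_0$, put $\gamma:=0$.

*Step 3: The smooth equation.* On $\Omega_0$, apply Lemma 2.1 conditionally on $(\mathcal G,\gamma)$, with
$$\ell_i'(t):=h_i(t)+s\xi_i\qquad(i\in\mathcal N,\ w_i>0).$$
For the other indices, and off $\Omega_0$, let the $U_i$ be new uniform variables. Then the pairs $\mathcal H_i:=(\mathcal G_i,U_i)$ are independent. Given $\mathcal H:=(\mathcal H_i)_{i\le n}$, we still have $\gamma\sim N(0,\Sigma^\circ)$ on $\Omega_0$.

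Let $Q(p,\cdot)$ be the quantile function of the mixture $(1-p)N(0,s^2)+pN(1,s^2)$, and put
$$q_i(t):=Q\big(F_i(\chi(t)),U_i\big)-\tau+t-\chi(t).$$
Lemma 2.1(c) says that $S(\tilde b)=0$ on $\Omega_0$, where
$$S(b):=\sum_{i\in\mathcal N}w_iq_i(Z_i'b)Z_i-\tau\sum_{i\in\mathcal F}w_i\bar Z_i+\gamma.\tag{2.6}$$

We next check the smoothness of $q_i$. Let $\phi_s$ be the $N(0,s^2)$ density. Implicit differentiation gives $\partial_pQ=T(Q,p)$, where
$$T(y,p):=\frac{\int_{y-1}^y\phi_s(t)\,dt}{(1-p)\phi_s(y)+p\,\phi_s(y-1)}.$$
For $p\in[\kappa,1-\kappa]$, the Gaussian tail bound gives $0<T\lesssim(1+|y|)^{-1}$. The derivative of the numerator and the $p$-derivative of the denominator are bounded by a constant times the denominator. The $y$-derivative of the denominator is bounded by a constant times $1+|y|$ times the denominator. Hence $T$, $\partial_yT$ and $\partial_pT$ are bounded, and so are $\partial_pQ$ and $\partial_p^2Q$.

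We also have $0\le Q(p,U)-s\Phi^{-1}(U)\le1$, where $\Phi$ is the standard normal distribution function. Since $q_i'=T\,F_i'(\chi)\chi'+1-\chi'$, it follows that $q_i(0)$ is sub-Gaussian and that
$$c\,1\{1/4\le U_i\le3/4\}\le q_i'(t)\lesssim1,\qquad|q_i'(t)-q_i'(\tilde t)|\lesssim|t-\tilde t|\tag{2.7}$$
for all $t,\tilde t$. Finally, $E[q_i(t)\mid\mathcal G]=F_i(t)-\tau$ for $|t|<a$, and so $E[q_i'(0)\mid\mathcal G]=f(0|Z_i)/(1-\kappa)$.

*Step 4: Variance conditional on $\mathcal H$.* The Jacobian of $S$ is
$$H(b):=\sum_{i\in\mathcal N}w_iq_i'(Z_i'b)Z_iZ_i'.$$
Let $\Omega$ be the subset of $\Omega_0$ on which $\sum_{i\in\mathcal N}w_i1\{1/4\le U_i\le3/4\}Z_iZ_i'\succeq cnI$. This event is determined by $\mathcal H$, and for small $c$ it holds w.h.p. by (2.3). On $\Omega$,
$$H(b)\succeq cnI\quad\text{for every }b\in\mathbb R^d.\tag{2.8}$$

By Step 3 and $E[\psi Z]=0$, the vector $S(0)-\gamma$ is a sum of independent centered vectors, and $EH(0)=(\sum_iw_i)A$. Thus (2.3), the Gaussian tail bound for $\gamma$, and (2.8) give, w.h.p.,
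$$\|S(0)\|+\|H(0)-nA\|\lesssim\sqrt{n\bar d},\qquad\|\tilde b\|\lesssim\sqrt{\bar d/n}.\tag{2.9}$$

On $\Omega_0$, the Cauchy–Schwarz inequality and (2.5) show that, for any vector $z$ and scalars $k_j$,
$$|k_j|\le M|Z_j'z|\ \text{ for all }j\quad\Longrightarrow\quad\Big\|\sum_{j\in\mathcal N}w_jk_jZ_j\Big\|\lesssim Mn\|z\|.\tag{2.10}$$
Since $\max_j|Z_j'v|\lesssim\sqrt{\log n}$ w.h.p., it follows from (2.7), (2.9) and (2.10) that $\|\{H(\tilde b)-nA\}v\|\lesssim n\delta_n$ w.h.p. Put
$$e:=H(\tilde b)^{-1}u-v/n=n^{-1}H(\tilde b)^{-1}\{nA-H(\tilde b)\}v.$$
We have shown that, w.h.p.,
$$\|e\|\lesssim\delta_n/n.\tag{2.11}$$

Define $\tilde r:=u'\tilde b+v'S(0)/n$ on $\Omega$, and $\tilde r:=0$ otherwise. On $\Omega$, the gradient of $\tilde r$ with respect to $\gamma$ is $-e$. Since $\|\Sigma^\circ\|\lesssim n$, the Gaussian Poincaré inequality gives
$$E[\mathrm{Var}(\tilde r\mid\mathcal H)]\lesssim\delta_n^2/n.\tag{2.12}$$

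*Step 5: Removing one observation.* Suppose that $w_i>0$ and that the vector $w^i$, obtained by setting $w_i$ to zero, is admissible. A superscript $i$ denotes the objects of Step 4 for the equation (2.6) with weights $w^i$, built from the same $(\mathcal H_j)_{j\ne i}$. The conditional law of $\gamma^i$ does not depend on $\mathcal H_i$.

On $\Omega\cap\Omega^i$, the formula for $\Sigma^\circ$ allows us to couple $\gamma$ and $\gamma^i$ conditionally on $\mathcal H$ as follows.

- If $i\in\mathcal N$, take $\gamma^i=\gamma+sw_i\xi^\dagger Z_i$, where $\xi^\dagger\sim N(0,1)$ is independent of $\gamma$. Put $X:=Z_i$ and $\theta(t):=q_i(t)-s\xi^\dagger$.
- If $i\in J$, take $\gamma=\gamma^i-\tau D_i\omega^\dagger$, where $\omega^\dagger\sim N(0,\sigma^2I)$ is independent of $\gamma^i$. Put $X:=Z_i^0+D_i\omega^\dagger$ and $\theta:=-\tau$.
- If $i\in\mathcal F\setminus J$, take $\gamma=\gamma^i$. Put $X:=Z_i$ and $\theta:=-\tau$.

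Off this event, draw $\gamma$ and $\gamma^i$ independently from their conditional laws, and define $X$ in the same way. Then $X$ is uniformly sub-Gaussian and independent of $((\mathcal H_j)_{j\ne i},\gamma^i)$. The function $\theta$ is non-decreasing and uniformly Lipschitz, and $\theta(0)$ is sub-Gaussian. On $\Omega\cap\Omega^i$,
$$S(b)=S^i(b)+w_i\theta(X'b)X.$$

Put $\hat\theta:=\theta(X'\tilde b)$, so that $S^i(\tilde b)-S^i(\tilde b^i)=-w_i\hat\theta X$. Monotonicity of $S^i$ gives $\hat\theta X'(\tilde b-\tilde b^i)\le0$. Monotonicity of $\theta$ then gives $|\hat\theta|\le|\theta(X'\tilde b^i)|$. By (2.8),
$$|X'\tilde b|\lesssim|X'\tilde b^i|+w_i|\hat\theta|\,\|X\|^2/n.$$
By independence and (2.9), we have $|X'\tilde b^i|\lesssim\delta_n$ w.h.p. We also have $\|X\|^2\lesssim\bar d$ and $|\theta(0)|\lesssim\sqrt{\log n}$ w.h.p. As $w_i\le\log n$, we conclude that, w.h.p.,
$$|X'\tilde b|\lesssim\delta_n,\qquad|\hat\theta-\theta(0)|\lesssim\delta_n.\tag{2.13}$$

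Now put $z:=H^i(\tilde b^i)^{-1}X$ and $b^\dagger:=\tilde b^i-w_i\hat\theta z$. Using the independence of $X$ again, we have, w.h.p.,
$$\|z\|\lesssim\sqrt{\bar d}/n,\qquad\max_{j\in\mathcal N\setminus\{i\}}|Z_j'z|\lesssim\sqrt{\bar d\log n}/n .$$
The first-order Taylor polynomial of $S^i$ at $\tilde b^i$, evaluated at $b^\dagger$, equals $-w_i\hat\theta X=S^i(\tilde b)$. By (2.7) and (2.10), the Taylor remainder satisfies
$$\|S^i(b^\dagger)-S^i(\tilde b)\|\lesssim w_i^2\hat\theta^2\,\bar d\sqrt{\log n}/n\le w_i^2\hat\theta^2\delta_n^2 .$$
Hence $\|\tilde b-b^\dagger\|\lesssim w_i^2\hat\theta^2\delta_n^2/n$ w.h.p., by (2.8).

On $\Omega\cap\Omega^i$ we have the decomposition
$$\tilde r-\tilde r^i=u'(\tilde b-b^\dagger)-w_i\hat\theta\,X'e^i+n^{-1}w_i\{\theta(0)-\hat\theta\}\,v'X.$$
The first term has just been bounded. For the second, use (2.11), the independence of $X$ and $e^i$, and the Cauchy–Schwarz inequality. For the third, use (2.13). We obtain
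$$E[(\tilde r-\tilde r^i)^2]\lesssim w_i^4\delta_n^2/n^2.\tag{2.14}$$
In particular, with $\mu(w):=E[\tilde r]$,
$$|\mu(w)-\mu(w^i)|\lesssim w_i^2\delta_n/n.\tag{2.15}$$

The variable $E[\tilde r^i\mid\mathcal H]$ does not depend on $\mathcal H_i$. For regular $w$, the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1), Jensen's inequality and (2.14) therefore give
$$\mathrm{Var}(E[\tilde r\mid\mathcal H])\lesssim\sum_iw_i^4\delta_n^2/n^2\lesssim\delta_n^2/n.$$
Together with (2.12), this proves that, for regular $w$,
$$E[\{\tilde r-\mu(w)\}^2]\lesssim\delta_n^2/n.\tag{2.16}$$

*Step 6: Return to quantile regression.* Let $w$ be regular. For a given $i$ with $w_i>0$, carry out Steps 2–5 with $i$ withheld from $J$, so that $X=Z_i$. By (2.9) and (2.13), w.h.p. $\mathbb L$ has a unique minimizer $b$, and $\|b\|+|Z_i'b|\lesssim\delta_n$. This event concerns only the original variables, so we may take a union bound over $i$.

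Outside an event of probability $O(n^{-L})$, the minimizer of $\mathbb L$ thus lies in the set (2.4) and has norm less than $c_0$. By convexity, it is then the unique minimizer of $\mathbb M(b)+x'b$ over $\mathbb R^d$. Returning to the construction with no index withheld, we conclude that, outside an event of probability $O(n^{-L})$,
$$\hat b_x=\tilde b,\qquad\max_{i:w_i>0}|Z_i'\tilde b|\lesssim\delta_n.$$
Evaluating the gradient of $\mathbb L=\tilde{\mathbb L}$ at zero then gives
$$u'r_x-\tilde r=\frac1n\sum_{i\in\mathcal N,\,w_i>0}w_i(v'Z_i)\Delta_i,\qquad\Delta_i:=\ell_i'(0)-q_i(0).\tag{2.17}$$

Condition on $(\mathcal G,\gamma)$ in $\Omega_0$. The variables $\ell_i'(0)$ and $q_i(0)$ have the same law. For $i\ne j$, each of the pairs
$$(\ell_i,\ell_j),\qquad(\ell_i,U_j),\qquad(U_i,\ell_j),\qquad(U_i,U_j)$$
is independent, the last three by Lemma 2.1(a) and (b). Hence the conditional expectation of $\Delta_i\Delta_j$ is zero.

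Moreover, $q_i(t_i)\in\partial\ell_i(t_i)$ at $t_i:=Z_i'\tilde b$. Therefore
$$|\Delta_i|\le|\ell_i'(0)-q_i(t_i)|+|q_i(t_i)-q_i(0)|\lesssim1\{|\varepsilon_i|\le|t_i|\}+|t_i|.$$
Since $|t_i|\lesssim\delta_n$ outside the exceptional event, (C2) gives
$$E[1_{\Omega_0}1\{i\in\mathcal N\}(v'Z_i)^2\Delta_i^2]\lesssim\delta_n.$$
The right side of (2.17) thus has second moment $O(\delta_n/n)$ on $\Omega_0$. By (2.16), uniformly over regular $w$,
$$E[\{u'r_x-\mu(w)\}^2]\lesssim\delta_n/n.\tag{2.18}$$
This proves the proposition for $W=(1,\dots,1)$.

*Step 7: Multinomial weights.* The multinomial vector $W$ is regular w.h.p. Indeed, $P(\max_iW_i\ge k)\le n/k!$, and the bounded differences inequality applies to $\sum_i\min(W_i,\log n)^4$ and to $\#\{i:W_i=1\}$. The means of these two quantities are at most $15n$ and at least $n\exp(-1)$, respectively.

Put $\mu(w):=0$ for inadmissible $w$, so that $\mu$ is bounded. Let $i_1$ be the index selected by the first bootstrap draw, and let $W^-$ count the other $n-1$ draws. When $W$ is regular, compare both $W$ and $W^-$ with $W^{i_1}$ by (2.15). This gives
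$$|\mu(W)-\mu(W^-)|\lesssim W_{i_1}^2\delta_n/n.$$
As $E[W_{i_1}^4]$ is bounded, the Efron–Stein inequality for the $n$ draws gives $\mathrm{Var}(\mu(W))\lesssim\delta_n^2/n$. Combining this with (2.18), we obtain $\mathrm{Var}(u'r_x)\lesssim\delta_n/n$ uniformly in $u$. $\square$

Several devices in these proofs are borrowed. The one-step approximation in Step 5 is the leave-one-out argument of El Karoui et al. (2013) and El Karoui (2018), which Lemma 2.1 makes available for the check function. The mixture decompositions in Steps 1 and 2 are instances of the splitting technique of Nummelin (1978). The removal of $x$ in the proof of Theorem 2.2 is a variant of the convexity argument of Pollard (1991).

We close the section with a comment on the conditions. Conditions (C1) and (C2) are stronger than the moment and density conditions that Kato (2011) needs for fixed $d$. On the other hand, distributional consistency is not assumed. Condition (C3) is used only to supply the Gaussian vector in Step 2. We do not know whether it, or the factor $(\log n)^2$, can be removed.

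## 3 Applications

### 3.1 The bootstrap variance estimator

Define
$$\hat C^*:=n\,\mathrm{Cov}_W(\hat\beta_n^*).$$
This is the quantity approximated by $n$ times the sample covariance matrix of the bootstrap replications.

**Corollary 3.1** *Suppose that (C1)–(C4) hold and $d(\log n)^2/n\to0$. Then:*

*(a) $\|n\,\mathrm{Cov}(\hat\beta_n)-C\|\to0$;*

*(b) $\sup_{\|u\|=1}E\,|u'(\hat C^*-C)u|\to0$;*

*(c) for every non-random sequence of unit vectors $u_n$,*
$$\frac{\sqrt n\,u_n'(\hat\beta_n-E\hat\beta_n)}{(u_n'\hat C^*u_n)^{1/2}}\xrightarrow{d}N(0,1).$$

**Proof:** The variables $\varphi_i:=-\psi_iu'A^{-1}Z_i$ are independent, centered and uniformly sub-Gaussian, with variance $u'Cu$. Part (a) follows from Theorem 2.2 and the triangle inequality for standard deviations.

The conditional variance of $n^{-1/2}\sum_iW_{ni}\varphi_i$ is the empirical variance $\hat\sigma^2$ of the $\varphi_i$. Uniformly in $u$, we have $E|\hat\sigma^2-u'Cu|=O(n^{-1/2})$. The triangle inequality, now applied conditionally, gives
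$$E\big[\{(u'\hat C^*u)^{1/2}-\hat\sigma\}^2\big]\le E[\mathrm{Var}_W(u'R_n^*)]\le\|\mathrm{Cov}(R_n^*)\|\to0.$$
This proves (b). Part (c) follows from (b), Theorem 2.2 and Lyapunov's central limit theorem. $\square$

Thus, for any prescribed contrast, the ratio of the bootstrap standard error to the actual standard deviation tends to one in probability. Part (b) does not assert that $\hat C^*$ converges in operator norm.

### 3.2 Confidence intervals

In Corollary 3.1(c), the estimator is centered at its mean. Inference on $\beta_0$ also requires a negligible bias. Either of the following conditions ensures this for the contrast $u_n$.

**(S1)** $\tau=1/2$, and the conditional distribution of $\varepsilon$ given $Z$ is symmetric about zero.

**(S2)** There is a diagonal matrix $O$ with diagonal entries $\pm1$ such that $Ou_n=-u_n$ and $(OZ,\varepsilon)$ has the same law as $(Z,\varepsilon)$.

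Condition (S1) covers every contrast in median regression with symmetric, possibly heteroskedastic, errors. Condition (S2) applies at any quantile. It covers the slopes when the non-constant regressors are centrally symmetric and independent of the error. It also covers the constant effect of a balanced randomized treatment, coded as $\pm1$, in the presence of many controls.

Let $\tilde C^*:=nE_W[(\hat\beta_n^*-\hat\beta_n)(\hat\beta_n^*-\hat\beta_n)']$ be the version of the variance estimator studied by Kato (2011).

**Corollary 3.2** *Under the conditions of Corollary 3.1, suppose that (S1) or (S2) holds. Then*
$$\frac{\sqrt n\,u_n'(\hat\beta_n-\beta_0)}{(u_n'\hat C^*u_n)^{1/2}}\xrightarrow{d}N(0,1),\qquad E\,|u_n'(\tilde C^*-C)u_n|\to0.$$
*Moreover, the conditional law of $\sqrt n\,u_n'(\hat\beta_n^*-\hat\beta_n)/(u_n'Cu_n)^{1/2}$ converges weakly to $N(0,1)$ in probability.*

**Proof:** Use the notation of the proof of Theorem 2.2, with $u=u_n$. Under (S1), replace each $\varepsilon_i$ by $-\varepsilon_i$ and $x$ by $-x$. Under (S2), replace each $Z_i$ by $OZ_i$ and $x$ by $Ox$, noting that $O$ preserves the range of $\Pi$. Either transformation preserves the joint distribution.

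It also preserves the event that $\mathbb M(b)+x'b$ has a unique minimizer over $\mathbb R^d$, of norm less than $c_0$. By Steps 6 and 7, this event has probability $1-O(n^{-L})$. On it, the transformation reverses the sign of $u_n'\hat b_x$. Hence
$$u_n'\nu=E[u_n'\hat b_x]=O(n^{C_0-L}).$$
It follows from (2.2) that $u_n'R_n$ and $u_n'R_n^*$ tend to zero in mean square. This gives the first assertion, and shows that
$$\sqrt n\,u_n'(\hat\beta_n^*-\hat\beta_n)-n^{-1/2}\sum_i(W_{ni}-1)\varphi_i\to0$$
in mean square. The second assertion follows as in Corollary 3.1(b). The third follows from the Berry–Esseen theorem, applied conditionally to the linear term. $\square$

Under these conditions, both the normal interval with a bootstrap standard error and the percentile interval have asymptotically correct coverage.

### 3.3 Designs with many discrete regressors

When (C3) fails, the statistician can supply the missing noise. Draw $x\sim N(0,\alpha_n^2nI)$ once, independently of the data and the weights. Add $x'\beta$ to both the original and the bootstrap objective functions, and compute bootstrap moments with $x$ held fixed. Parzen et al. (1994) used random linear perturbations of this objective for a different purpose, namely as a resampling scheme.

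**Corollary 3.3** *Suppose that (C1), (C2) and (C4) hold and $d(\log n)^2/n\to0$. There is a sequence $\alpha_n\to0$ for which the conclusions of Theorem 2.2 and Corollary 3.1 hold for the perturbed estimators, with the same matrix $C$.*

**Proof:** Apply Proposition 2.4 with $d_0=d$ and $\Pi=I$, in which case (C3) holds trivially. A diagonal argument gives $\alpha_n\to0$ such that $n\|\mathrm{Cov}(r_x)\|\to0$ for both choices of $W$. The Bahadur remainder of the perturbed estimator is $\sqrt n\,r_x-A^{-1}x/\sqrt n$. The covariance matrix of the second term has norm $O(\alpha_n^2)$, so the conclusion of Theorem 2.2 holds. The proof of Corollary 3.1 then applies without change. $\square$
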